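\documentclass[11pt]{article}
\usepackage[sort,numbers]{natbib}
\usepackage{amsmath,amssymb,amsthm,geometry,enumitem}
\usepackage[colorlinks=true,allcolors=black]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{proposition}{Proposition}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{rmk}{Remark}[section]
\numberwithin{equation}{section}

\DeclareMathOperator{\E}{E}
\newcommand{\eps}{\varepsilon}
\newcommand{\es}{\varepsilon_{\mathrm{score}}}
\newcommand{\F}{\mathcal F}
\newcommand{\score}{\widehat{\mathfrak s}}
\newcommand{\ada}{X^{\mathrm{ada}}}
\newcommand{\euler}{X^{\mathrm{EM}}}

\title{A convexity proof of the error bounds for the discretized F\"ollmer process}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The F\"ollmer process is a Brownian bridge whose endpoint is drawn from a given
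distribution. Koike showed that it always solves a stochastic differential equation
involving its score, and that one of its discretizations, a sampler of the denoising
diffusion probabilistic model (DDPM), has a relative entropy error governed by the
intrinsic dimension of the data. We prove both results without stochastic calculus
and without differentiating any entropy. The error of one sampling step is bounded by
the tangent inequality for a convex function, which replaces Girsanov's theorem and
the I-MMSE identity. The resulting bound needs no Gaussian width condition and
involves no fourth moment. We also correct the coefficient of the score error for
coarse grids.
\end{abstract}

\section{Introduction}

Fix a Borel probability measure $\mu$ on $\mathbb R^d$. Take $\xi\sim\mu$ and an
independent standard Brownian bridge $\beta$ in $\mathbb R^d$. The \emph{F\"ollmer
process} of $\mu$ is
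\[
X_t=t\xi+\beta_t,\qquad 0\le t\le1.
\]
Equivalently, $X_1\sim\mu$ and, given $X_1$, the path is a Brownian bridge from $0$
to $X_1$. Write $p_t$ for the density of $X_t$, $0<t<1$. By the work of F\"ollmer
\cite{Fo86}, if $\mu$ has finite entropy relative to the standard Gaussian measure,
then $X$ is a weak solution of
\begin{equation}\label{eq:sde}
dX_t=v_t\,dt+dW_t,\qquad v_t:=\frac{X_t}{t}+\nabla\log p_t(X_t).
\end{equation}
Koike \cite[Theorem 2.1]{Ko26} proved this for every $\mu$, and identified
discretizations of \eqref{eq:sde} with samplers of the \emph{denoising diffusion
probabilistic model} (DDPM) of \cite{HJA20}. The error analysis in \cite{Ko26}
culminates in its Theorem 3.4, a relative entropy bound in which a covering number
of the support of $\mu$ takes the place of $d$. That theorem refines a result of
Huang, Wei and Chen \cite{HWC26}; see also \cite{BDDD24,PAD24}.

Two routes to such bounds are in use. The proof in \cite{Ko26} establishes
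\eqref{eq:sde}, applies a localized Girsanov theorem, and controls the posterior
variance of $\xi$ by a concentration argument based on the Borell--TIS inequality.
The shorter route starts with Reeves and Pfister \cite{RP25}, who express the error
through mutual information and then invoke the I-MMSE identity of \cite{GSV05}. This
identity gives the derivative of the mutual information of a Gaussian channel.
Wainwright \cite{Wa26} and Aghapour and Bayraktar \cite{AB26} obtain bounds in terms
of rate distortion and metric entropy along information-theoretic lines. Both routes
rest on an exact formula for the evolution of entropy in continuous time.

The point of this paper is that no such formula is needed. One step of $X$ is a
mixture of translates of a Gaussian measure, so its log-density relative to that
measure is convex. The tangent inequality for this function bounds the error of the
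step in one line (Lemma \ref{lem:convex}). A summation by parts and the classical
risk bound for least squares over a finite set then give our main result, Theorem
\ref{thm:main}. It contains \cite[Theorem 3.4]{Ko26}, under fewer hypotheses, for
every value $\kappa\le1$ of the step-size parameter. For each $\kappa>1$ that
statement is false as printed, and ours is a corrected version (Remark
\ref{rmk:kappa}).

The same description of one step yields \eqref{eq:sde} for arbitrary $\mu$ (Theorem
\ref{thm:weak}) and the two bounds \cite[Theorems 3.1 and 3.3]{Ko26} in terms of $d$
(Theorem \ref{thm:ambient}). We do not treat the separate result without early
stopping, \cite[Theorem 3.2]{Ko26}.

Section \ref{sec:follmer} studies one increment of $X$, and Section \ref{sec:ddpm}
applies the outcome to the samplers and compares it with earlier work. The proofs of
the three theorems are completed in the appendix, and none of them uses another.

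\paragraph{Notation}
We write $|\cdot|$ for the Euclidean norm, $P^\eta$ for the law of $\eta$,
$\gamma_d=N(0,I_d)$, and $\phi_c$ for the density of $N(0,cI_d)$. The $\sigma$-field
$\F_t$ is generated by $(X_r)_{r\le t}$ and the null sets. We put
\[
V:=\E|\xi|^2\in[0,\infty],\qquad \lambda_t:=\frac{t}{1-t}.
\]
The relative entropy is $H(P\mid Q)=\int\log(dP/dQ)\,dP$ if $P\ll Q$, and $\infty$
otherwise. We use only its basic properties \cite{PoWu25}: it is nonnegative, it is
convex in $P$, it does not increase when one measurable map is applied to both
measures, and it obeys the chain rule
$H(P\otimes K\mid Q\otimes L)=H(P\mid Q)+\int H(K_x\mid L_x)\,P(dx)$
for Markov kernels $K$ and $L$.

\section{Increments of the F\"ollmer process}\label{sec:follmer}

Nothing is assumed about $\mu$ in this section. For $0<t<1$, consider the random
probability measure
\[
\mu_t(dy):=\frac{\phi_{t(1-t)}(X_t-ty)}{p_t(X_t)}\,\mu(dy),
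\qquad\text{where}\quad p_t(x)=\int\phi_{t(1-t)}(x-ty)\,\mu(dy).
\]
Because of the Gaussian factor, $\mu_t$ has moments of every order. Let $m_t$ be its
mean, and set
\[
A_t:=\E|\xi-m_t|^2.
\]
We first record some standard facts on Gaussian conditioning; compare
\cite[Section 2]{Ko26} and \cite[Lemma 1]{RP25}.

\begin{proposition}\label{prop:step}
Let $0<t<u<1$. Put $h=u-t$, $w=\lambda_u-\lambda_t=\frac{h}{(1-t)(1-u)}$ and
$\sigma=\sqrt{h\frac{1-u}{1-t}}$.
\begin{enumerate}[label={\normalfont(\alph*)}]
\item The conditional law of $\xi$ given $\F_t$ is $\mu_t$, and
$v_t=(m_t-X_t)/(1-t)$.
\item $A_t\le\E|\xi-\eta|^2$ for every $\F_t$-measurable $\eta$. Moreover,
$A_t\le d/\lambda_t$ and $\E|m_u-m_t|^2=A_t-A_u$. In particular, $A_t$ is
nonincreasing in $t$.
\item There is $Z\sim\gamma_d$, independent of $\sigma(\xi)\vee\F_t$, such that
\begin{equation}\label{eq:step}
X_u=X_t+hv_t+\sigma(U+Z),\qquad U:=\sqrt w\,(\xi-m_t).
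\end{equation}
\end{enumerate}
\end{proposition}

\begin{proof}
(a) The Gaussian process $X_r-\frac rtX_t=\beta_r-\frac rt\beta_t$, $r\le t$, is
uncorrelated with $\beta_t$, so it is independent of $(\xi,X_t)$. Conditioning $\xi$
on $\F_t$ thus amounts to conditioning on $X_t$, and Bayes' rule gives $\mu_t$.
Differentiating $p_t$ gives $\nabla\log p_t(X_t)=(tm_t-X_t)/\{t(1-t)\}$, which is
the formula for $v_t$.

(b) By (a), $\E|\xi-\eta|^2=A_t+\E|m_t-\eta|^2$. The choice $\eta=X_t/t$ gives
$A_t\le d/\lambda_t$. The same identity at time $u$ with $\eta=m_t$ gives
$A_t=A_u+\E|m_u-m_t|^2$.

(c) The Gaussian process $B_t=\beta_t/(1-t)$ has covariance
$\min(\lambda_r,\lambda_t)I_d$. Hence $Z=(B_u-B_t)/\sqrt w$ is standard normal and
independent of $(\xi,(\beta_r)_{r\le t})$. Since $X_t/(1-t)=\lambda_t\xi+B_t$,
\[
X_u=(1-u)\Big(\frac{X_t}{1-t}+w\xi+\sqrt wZ\Big)
=X_t+h\,\frac{\xi-X_t}{1-t}+\sigma Z.
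\]
Now use (a) and $\sigma\sqrt w=h/(1-t)$.
\end{proof}

The term $\sigma U$ in \eqref{eq:step} is conditionally centred and of order $h$, so
it disappears when many short steps are added. This is all that is needed for the
next theorem.

\begin{theorem}[Koike \cite{Ko26}, Theorem 2.1]\label{thm:weak}
For every $\mu$, we have $\int_0^1|v_t|\,dt<\infty$ almost surely, and
$W_t:=X_t-\int_0^tv_r\,dr$, $0\le t\le1$, is a standard $(\F_t)$-Wiener process.
\end{theorem}

The proof is in Appendix \ref{proof:weak}. For the sampling bounds we need to know
how much relative entropy is lost by dropping $U$ from \eqref{eq:step}. The following
lemma is the key step.

\begin{lemma}\label{lem:convex}
Let $U$ be a centred, square-integrable random vector in $\mathbb R^d$, and let
$Z\sim\gamma_d$ be independent of $U$. Then
\[
H(P^{U+Z}\mid\gamma_d)\le\E\big|\E[U\mid U+Z]\big|^2.
\]
\end{lemma}

\begin{proof}
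The density of $U+Z$ relative to $\gamma_d$ is $e^\psi$, where
$\psi(y)=\log\E e^{U\cdot y-|U|^2/2}$. We have $-\E|U|^2/2\le\psi(y)\le|y|^2/2$, so
the expectations below are finite. As a log-Laplace transform, $\psi$ is smooth and
convex, and $\nabla\psi(U+Z)=\E[U\mid U+Z]$ by Bayes' rule. Jensen's inequality gives
$\E\psi(Z)\le\log\E e^{\psi(Z)}=0$. Since $\psi$ lies above its tangent plane at
$U+Z$,
\[
H(P^{U+Z}\mid\gamma_d)\le\E[\psi(U+Z)-\psi(Z)]
\le\E[U\cdot\nabla\psi(U+Z)]=\E\big|\E[U\mid U+Z]\big|^2.\qedhere
\]
\end{proof}

\begin{corollary}\label{coro:step}
In \eqref{eq:step}, the conditional law $\nu$ of $U+Z$ given $\F_t$ is centred and
satisfies
\[
\E H(\nu\mid\gamma_d)\le w(A_t-A_u).
\]
\end{corollary}

\begin{proof}
Apply Lemma \ref{lem:convex} conditionally on $\F_t$. By \eqref{eq:step}, $U+Z$ is
$\F_u$-measurable, so
\[
\E H(\nu\mid\gamma_d)\le\E\big|\E[U\mid\F_t,U+Z]\big|^2
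\le\E\big|\E[U\mid\F_u]\big|^2=w\E|m_u-m_t|^2.
\]
Proposition \ref{prop:step}(b) finishes the proof.
\end{proof}

\begin{rmk}[Origin of the inequality]
With an extra factor $1/2$ on the right, Lemma \ref{lem:convex} is a special case of
Gross's logarithmic Sobolev inequality \cite{Gr75}, and Corollary \ref{coro:step} is
the one-step estimate that \cite{RP25} derive from the I-MMSE identity. Tangent
inequalities are also familiar from the entropy method for convex functions
\cite{Le97}. Our observation is that the tangent inequality alone gives the one-step
estimate up to a factor $2$, which is enough for \cite[Theorem 3.4]{Ko26} with its
stated constants. Iterating it recovers the factor as well (Lemma \ref{lem:half}).
\end{rmk}

\section{Application to the denoising diffusion probabilistic model}\label{sec:ddpm}

\subsection{The samplers and a general error bound}

Fix a grid $0<t_0<\dots<t_N<1$ with $t_0\le1/2$, and a measurable score estimator
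$\score:\mathbb R^d\times(0,1)\to\mathbb R^d$. Let $h_i,w_i,\sigma_i$ be the
quantities of Proposition \ref{prop:step} for $(t,u)=(t_i,t_{i+1})$, and put
\[
\delta:=1-t_N,\qquad \ell:=\log\frac{1-t_0}{\delta},\qquad
e_i:=\score(X_{t_i},t_i)-\nabla\log p_{t_i}(X_{t_i}).
\]
Sums over $i$ run from $0$ to $N-1$. We take over two conditions from \cite{Ko26}, in
which $\kappa>0$ and $\es\ge0$ are constants.
\begin{enumerate}[label={\normalfont[A\arabic*]}]
\item\label{A1} $h_i\le\kappa(1-t_{i+1})$ for every $i$.
\item\label{A2} $\sum_ih_i\E|e_i|^2\le\es^2$.
\end{enumerate}
The adaptive sampler starts from $\ada_{t_0}\sim N(0,t_0(1-t_0)I_d)$ and iterates
\begin{equation}\label{eq:ada}
\ada_{t_{i+1}}=\ada_{t_i}
+h_i\Big(\frac{\ada_{t_i}}{t_i}+\score(\ada_{t_i},t_i)\Big)+\sigma_iZ_i,
\end{equation}
with a fresh standard normal vector $Z_i$ at each step. The Euler--Maruyama sampler
$\euler$ starts from $N(0,t_0I_d)$ and has $\sqrt{h_i}$ in place of $\sigma_i$. After
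division by $\sqrt{t_i}$, both follow a DDPM update rule \cite[Section 3]{Ko26}.

\begin{proposition}\label{prop:general}
Let $D:=\sum_iw_i(A_{t_i}-A_{t_{i+1}})$. Under \ref{A1} and \ref{A2},
\begin{equation}\label{eq:general}
H(P^{X_{t_N}}\mid P^{\ada_{t_N}})\le t_0V+D+\frac{1+\kappa}{2}\es^2.
\end{equation}
If $b,c\ge0$ satisfy $w_i\le c(b+\lambda_{t_i})$ for every $i$, then
\begin{equation}\label{eq:abel}
D\le c\Big\{(b+\lambda_{t_0})A_{t_0}+\int_{t_0}^{t_N}A_t\,d\lambda_t\Big\}.
\end{equation}
Under \ref{A1} one may take $b=1$ and $c=\kappa$.
\end{proposition}

\begin{proof}
By Proposition \ref{prop:step}(a) and (c), $(X_{t_i})_{i=0}^N$ is a Markov chain. We
bound the left side of \eqref{eq:general} by the relative entropy of the two whole
chains and use the chain rule. By convexity, the initial laws contribute at most
$\E|t_0\xi|^2/\{2t_0(1-t_0)\}\le t_0V$.

Start both transitions at $X_{t_i}$, subtract $X_{t_i}+h_iv_{t_i}$ and divide by
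$\sigma_i$. The true transition becomes the law $\nu_i$ of Corollary
\ref{coro:step}, and that of the sampler becomes $N(a_i,I_d)$ with
$a_i=h_ie_i/\sigma_i$. The log-density of $\gamma_d$ relative to $N(a_i,I_d)$ is
$|a_i|^2/2-a_i\cdot y$, and $\nu_i$ is centred. Hence
\[
H(\nu_i\mid N(a_i,I_d))=H(\nu_i\mid\gamma_d)+\frac{|a_i|^2}{2},\qquad
|a_i|^2=\frac{1-t_i}{1-t_{i+1}}h_i|e_i|^2\le(1+\kappa)h_i|e_i|^2.
\]
Corollary \ref{coro:step} and \ref{A2} now give \eqref{eq:general}.

Since $A_t$ is nonnegative and nonincreasing, summation by parts gives
\[
D\le c\sum_i(b+\lambda_{t_i})(A_{t_i}-A_{t_{i+1}})
\le c\Big\{(b+\lambda_{t_0})A_{t_0}+\sum_iw_iA_{t_{i+1}}\Big\},
\]
and the last sum is a lower Riemann sum for the integral in \eqref{eq:abel}. Finally,
\ref{A1} says that $w_i\le\kappa/(1-t_i)=\kappa(1+\lambda_{t_i})$.
\end{proof}

By Proposition \ref{prop:step}(b), every estimator of $\xi$ based on $X_t$ now gives
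a sampling bound. The estimator $X_t$ itself leads to the following result, proved in
Appendix \ref{proof:ambient}.

\begin{theorem}\label{thm:ambient}
Under \ref{A1} and \ref{A2},
\begin{align}
H(P^{X_{t_N}}\mid P^{\ada_{t_N}})
&\le t_0V+3\kappa V+\kappa d\ell+\frac{1+\kappa}{2}\es^2,\label{eq:amb-ada}\\
H(P^{X_{t_N}}\mid P^{\euler_{t_N}})
&\le\frac{t_0}{2}(V+t_0d)+\frac32\kappa V+\frac34\kappa d\ell+\frac12\es^2.
\label{eq:amb-em}
\end{align}
\end{theorem}

The bound \eqref{eq:amb-em} implies \cite[Theorem 3.1]{Ko26} for all $\kappa$. The
bound \eqref{eq:amb-ada} implies \cite[Theorem 3.3]{Ko26} for $\kappa\le1$; for larger
$\kappa$, see Remark \ref{rmk:kappa}.

\subsection{Bounds in terms of the intrinsic dimension}

Let $\mathcal X$ be the support of $\mu$. Denote by $\mathcal N(\mathcal X,\eps)$ the
least number of open balls of radius $\eps$, centred in $\mathcal X$, that cover
$\mathcal X$.
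\begin{enumerate}[label={\normalfont[A\arabic*]},start=3]
\item\label{A3} For some $0<\eps_0\le e^{-1}$ and $k\ge1$, we have
$\mathcal N(\mathcal X,\eps_0)\le\eps_0^{-k}$ and
$\eps_0\le\sqrt\delta\log(1/\eps_0)$.
\end{enumerate}
Estimating $\xi$ by the centre nearest to $X_t/t$ gives the main result. The details
are in Appendix \ref{proof:main}.

\begin{theorem}\label{thm:main}
Assume \ref{A1}--\ref{A3}, and put $K:=k\log(1/\eps_0)$. Then
\begin{equation}\label{eq:main1}
H(P^{X_{t_N}}\mid P^{\ada_{t_N}})
\le t_0V+2\kappa V+20\kappa K\ell+\frac{1+\kappa}{2}\es^2.
\end{equation}
If also $h_i\le6\kappa t_i$ for every $i$, then
\begin{equation}\label{eq:main2}
H(P^{X_{t_N}}\mid P^{\ada_{t_N}})
\le t_0V+20\kappa(7+6\kappa)K\Big(\ell+\log\frac1{t_0}\Big)+\frac{1+\kappa}{2}\es^2.
\end{equation}
\end{theorem}

\begin{rmk}[Comparison to Koike \cite{Ko26}]
Theorem 3.4 of \cite{Ko26} assumes \ref{A1}--\ref{A3}, a bound on the local Gaussian
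width of $\mathcal X$, and $\E|\xi-\E\xi|^4\le R^4$ with $R\ge3$. With
$L=K+\log(R/\delta)$ and a universal constant $C$, it asserts the bound
\[
t_0V+4\kappa V+C\kappa L\ell+\es^2,
\]
and allows $C\kappa L\log(1/t_0)$ in place of $4\kappa V$ when $h_i\le6\kappa t_i$.
Since $K\le L$, Theorem \ref{thm:main} gives both assertions with $C=260$ whenever
$\kappa\le1$, without the two extra hypotheses.
\end{rmk}

\begin{rmk}[The case $\kappa>1$]\label{rmk:kappa}
Theorems 3.3 and 3.4 of \cite{Ko26} are printed with no upper bound on $\kappa$, but
they fail for each $\kappa>1$. Let $\mu$ be the unit mass at $0$, which meets all the
hypotheses on $\mu$ for small $\eps_0$. Take $N=1$ and
$t_1=(t_0+\kappa)/(1+\kappa)$, so that $h_0=\kappa\delta$, and let
$\score(x,t)=\nabla\log p_t(x)+z$ for a fixed vector $z$. Then \ref{A2} holds with
$\es^2=h_0|z|^2$. By \eqref{eq:step}, $\ada_{t_1}$ has the law of $X_{t_1}+h_0z$, so
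\[
H(P^{X_{t_1}}\mid P^{\ada_{t_1}})=\frac{h_0^2|z|^2}{2t_1\delta}
=\frac{\kappa}{t_0+\kappa}\cdot\frac{1+\kappa}{2}\,\es^2.
\]
Fix a small $t_0$ and let $|z|\to\infty$. This shows that no coefficient of $\es^2$
smaller than $(1+\kappa)/2$ is possible in \eqref{eq:amb-ada} or \eqref{eq:main1}. The
condition $h_i\le6\kappa t_i$ does not restore the coefficient $1$: it holds for
$t_0=1/2$ and $\kappa=2$, where the display equals $\frac65\es^2$. The correction is
immaterial for fine grids, on which $\kappa$ is small.
\end{rmk}

\begin{rmk}[Comparison to the information-theoretic proofs]
The use of the chain rule in discrete time is taken from \cite{RP25}, and the
summation by parts is as in \cite{Ko26}. Reeves and Pfister go on to rewrite the
error of a step in terms of an increment of mutual information, which they evaluate
by the I-MMSE identity. Wainwright \cite{Wa26} bounds the error by a weighted integral
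of the derivative of $A_t$ and relates that integral to mutual information by the
same identity. One then bounds the mutual information by the metric entropy; see also
\cite[Lemmas 5.7 and 5.8]{Hi26}. Here mutual information and derivatives in time never
appear. Their work is done by Lemmas \ref{lem:convex} and \ref{lem:net}, each of which
combines one pointwise inequality with Jensen's inequality. The information-theoretic
route can save a logarithmic factor over the bound of \cite{Ko26}, and we claim no
improvement on its rates.
\end{rmk}

\appendix
\section{Proofs of the theorems}

\subsection{Proof of Theorem \ref{thm:weak}}\label{proof:weak}

The theorem is of the same kind as the innovations theorem of filtering theory
\cite{FKK72}. We compute the law of the increments directly, as in the usual proof of
the martingale central limit theorem.

By Proposition \ref{prop:step}(a), $v_t-\xi=(m_t-\xi-\beta_t)/(1-t)$. Both $A_t$ and
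$\E|\beta_t|^2$ are at most $d/\lambda_t$, so
$\E|v_t-\xi|\le2\sqrt{d/\{t(1-t)\}}$. This is integrable over $(0,1)$. Hence
$\int_0^1|v_t|\,dt<\infty$ almost surely, and $W$ is continuous and adapted.

Fix $0<a<b<1$, $G\in\F_a$ and $\theta\in\mathbb R^d$. For $n\ge1$ put $h=(b-a)/n$ and
$r_j=a+jh$. Write \eqref{eq:step} on $[r_j,r_{j+1}]$ as
\[
\zeta_j:=X_{r_{j+1}}-X_{r_j}-hv_{r_j}=\sigma_j(U_j+Z_j),
\]
and let $\chi_j=\E[1_Ge^{\mathrm i\theta\cdot(\zeta_0+\dots+\zeta_{j-1})}]$. Given
$\F_{r_j}$, the vector $U_j$ is centred and $Z_j$ is an independent standard normal
vector. The inequality $|e^{\mathrm ix}-1-\mathrm ix|\le x^2/2$ therefore gives
\[
\big|\chi_{j+1}-e^{-\sigma_j^2|\theta|^2/2}\chi_j\big|
\le\frac{|\theta|^2}{2}\E|\sigma_jU_j|^2\le\frac{|\theta|^2A_a}{2(1-b)^2}\,h^2.
\]
Iterating, we get $\chi_n=P(G)\exp(-\frac12|\theta|^2\sum_j\sigma_j^2)+O(1/n)$. As
$n\to\infty$, we have $\sum_j\sigma_j^2\to b-a$. Also $\sum_j\zeta_j\to W_b-W_a$,
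because $v$ is continuous on $[a,b]$. Thus
\[
\E\big[1_Ge^{\mathrm i\theta\cdot(W_b-W_a)}\big]=P(G)\,e^{-(b-a)|\theta|^2/2}.
\]
So $W_b-W_a$ is independent of $\F_a$ and has law $N(0,(b-a)I_d)$. The cases $b=1$
and $a=0$ follow by continuity, since $\F_0$ is trivial.\qed

\subsection{Proof of Theorem \ref{thm:ambient}}\label{proof:ambient}

The next lemma is used only to obtain the constants in \eqref{eq:amb-em}.

\begin{lemma}\label{lem:half}
The right sides in Lemma \ref{lem:convex} and Corollary \ref{coro:step} may be
multiplied by $1/2$.
\end{lemma}

\begin{proof}
For $r\in[0,1]$, let $H_r=H(P^{rU+Z}\mid\gamma_d)$ and $J_r=\E|\E[U\mid rU+Z]|^2$, and
let $\psi_r$ be the function $\psi$ built from $rU$. The pair $(U,rU+Z)$ has the law
of $(U,r(U+Z)+\sqrt{1-r^2}Z')$ with an independent $Z'\sim\gamma_d$, so $J_r\le J_1$.
For $0\le q<r$ we have $H_q-\E\psi_r(qU+Z)=H(P^{qU+Z}\mid P^{rU+Z})\ge0$. The tangent
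inequality then gives
\[
H_r-H_q\le\E[\psi_r(rU+Z)-\psi_r(qU+Z)]
\le(r-q)\E[U\cdot\nabla\psi_r(rU+Z)]=(r-q)rJ_r.
\]
Summing over $(q,r)=(\frac{j-1}{n},\frac jn)$, $j=1,\dots,n$, yields
$H_1\le\frac{n+1}{2n}J_1$. Let $n\to\infty$. The corollary follows as before.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:ambient}]
We may assume $V<\infty$. Proposition \ref{prop:step}(b) with $\eta=0$ and $\eta=X_t$
gives $A_t\le V$ and $A_t\le(1-t)^2V+t(1-t)d$. Since $\lambda_{t_0}\le1$ and
$d\lambda_t=(1-t)^{-2}dt$, \eqref{eq:abel} yields
\begin{equation}\label{eq:D-amb}
D\le\kappa(3V+d\ell).
\end{equation}
With \eqref{eq:general}, this proves \eqref{eq:amb-ada}.

For $\euler$ we apply the chain rule as in Proposition \ref{prop:general}. Put
$g(\rho)=\rho-1-\log\rho$ and $\rho_i=(1-t_{i+1})/(1-t_i)$. By convexity, the initial
laws contribute at most $\frac12t_0V+\frac d2g(1-t_0)\le\frac12t_0(V+t_0d)$. The
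rescaled transition of the sampler is now $N(a_i,\rho_i^{-1}I_d)$. Since $\nu_i$ is
centred and $\int|y|^2\nu_i(dy)\ge d$,
\begin{align*}
H(\nu_i\mid N(a_i,\rho_i^{-1}I_d))
&=H(\nu_i\mid\gamma_d)+\frac{\rho_i|a_i|^2}{2}-\frac d2\log\rho_i
-\frac{1-\rho_i}{2}\int|y|^2\nu_i(dy)\\
&\le H(\nu_i\mid\gamma_d)+\frac{h_i|e_i|^2}{2}+\frac d2g(\rho_i).
\end{align*}
By \ref{A1}, $g(\rho_i)\le\frac12\log^2\rho_i\le\frac\kappa2\log(1/\rho_i)$, and
$\sum_i\log(1/\rho_i)=\ell$. By Lemma \ref{lem:half}, the steps therefore contribute
at most $\frac12D+\frac12\es^2+\frac14\kappa d\ell$. Now use \eqref{eq:D-amb}.
\end{proof}

\subsection{Proof of Theorem \ref{thm:main}}\label{proof:main}

The following is the classical risk bound for least squares over a finite set. Pang,
Shen and Zhang \cite[Appendix C.2]{PSZ26} use this argument to bound posterior
variances in diffusion models.

\begin{lemma}\label{lem:net}
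If $n=\mathcal N(\mathcal X,\eps)<\infty$, then $A_t\le2\eps^2+8\lambda_t^{-1}\log n$
for all $t\in(0,1)$.
\end{lemma}

\begin{proof}
Write $X_t/t=\xi+\tau Z$, where $\tau=\lambda_t^{-1/2}$ and $Z\sim\gamma_d$ is
independent of $\xi$. Let $x_1,\dots,x_n$ be the centres of a cover, and put
$y_j=x_j-\xi$ and $z_j=y_j/(2\tau)$. Let $x_I$ be the centre nearest to $\xi$ and
$x_J$ the centre nearest to $X_t/t$, with ties broken by the smallest index. Expanding
$|y_J-\tau Z|^2\le|y_I-\tau Z|^2$ gives
\begin{align*}
\tfrac12|y_J|^2&\le|y_I|^2-2\tau y_I\cdot Z+\big(2\tau y_J\cdot Z-\tfrac12|y_J|^2\big)\\
&\le\eps^2-2\tau y_I\cdot Z+4\tau^2\log\sum_{j=1}^ne^{z_j\cdot Z-|z_j|^2/2}.
\end{align*}
Given $\xi$, the term $y_I\cdot Z$ has mean $0$ and the sum has mean $n$. Jensen's
inequality gives $\E|x_J-\xi|^2\le2\eps^2+8\tau^2\log n$. Since $x_J$ is
$\F_t$-measurable, Proposition \ref{prop:step}(b) applies.
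\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:main}]
By \eqref{eq:general} it suffices to bound $D$. We have $A_t\le V$, and Lemma
\ref{lem:net} gives
\begin{equation}\label{eq:A}
A_t\le2\eps_0^2+8K/\lambda_t.
\end{equation}
We first integrate the constant term. Note that $K\ge1$. If $\eps_0^2>\delta$, then
$\log(1/\eps_0)\le\log(1/\delta)\le1+\ell$, so \ref{A3} gives
$\eps_0^2/\delta\le K(1+\ell)$. The same bound is trivial if $\eps_0^2\le\delta$.
Therefore
\begin{equation}\label{eq:resolution}
\int_{t_0}^{t_N}2\eps_0^2\,d\lambda_t=\frac{2\eps_0^2}{\delta}(1-e^{-\ell})
\le2K(1+\ell)\min(1,\ell)\le4K\ell.
\end{equation}

Apply \eqref{eq:abel} with $b=1$ and $c=\kappa$, recalling that $\lambda_{t_0}\le1$.
Where $\lambda_t\le1$, use $A_t\le V$. Where $\lambda_t>1$, use \eqref{eq:A} and
$8/\lambda_t\le16/(1+\lambda_t)$. Since
$\int_{t_0}^{t_N}d\lambda_t/(1+\lambda_t)=\ell$, we obtain
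\[
D\le\kappa\big\{(1+\lambda_{t_0})V+(1-\lambda_{t_0})V+4K\ell+16K\ell\big\}
=2\kappa V+20\kappa K\ell.
\]
This proves \eqref{eq:main1}.

If also $h_i\le6\kappa t_i$, then
\[
\frac{\lambda_{t_{i+1}}}{\lambda_{t_i}}
=\frac{t_{i+1}}{t_i}\cdot\frac{1-t_i}{1-t_{i+1}}\le(1+6\kappa)(1+\kappa),
\]
so \eqref{eq:abel} holds with $b=0$ and $c=\kappa(7+6\kappa)$. Use \eqref{eq:A}
throughout, together with \eqref{eq:resolution} and
$\log(\lambda_{t_N}/\lambda_{t_0})\le\ell+\log(1/t_0)$. This gives
\[
D\le cK\Big\{2e^{-2}+8+12\ell+8\log\frac1{t_0}\Big\}
\le20cK\Big(\ell+\log\frac1{t_0}\Big),
\]
because $2e^{-2}+8<12\log2\le12\log(1/t_0)$. This proves \eqref{eq:main2}.
\end{proof}

\end{document}
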